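# A Gap Theorem for the Minimax Regret of Semialgebraic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax value of the general online learning game when the moves and the loss are described by finitely many polynomial inequalities with integer coefficients. No convexity, continuity or compactness is assumed. With i.i.d. data, every such problem has regret $O(\sqrt T)$. We show that against an adversary the value is either linear in $T$ or $O(T/(\log T)^c)$ for some $c>0$. This is sharp up to the exponent $c$: the rate $T/\log T$ occurs, as does $T^\beta$ for every rational $\beta\in(1/2,1)$. These slow rates arise only when randomization is essential. If some deterministic learner has sublinear regret, then the value is at most $\sqrt T$ times a power of $\log T$. Finally, no algorithm can decide on which side of the gap a given game lies.

## 1. Introduction

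This paper asks how slowly one can be forced to learn in a sequential problem that has a finite algebraic description. We work in the abstract model of Rakhlin, Sridharan and Tewari (2015). A loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$ is given. In each of $T$ rounds the learner selects a distribution $q_t$ on $\mathcal F$, and the adversary replies with an *outcome* $z_t\in\mathcal Z$. Writing $\ell(q,z)=\mathbb E_{f\sim q}\,\ell(f,z)$, the *regret* is
$$\sum_{t=1}^T\ell(q_t,z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f,z_t).$$
The game is *online learnable* if the learner can guarantee regret $o(T)$. Our subject is *semialgebraic* games. They include every bounded loss computed from finitely many real inputs by a fixed number of arithmetic operations, roots and comparisons.

The statistical theory of these problems is settled. Their loss classes have finite pseudo-dimension (Goldberg and Jerrum, 1995), so empirical risk minimization has expected regret $O(\sqrt T)$ on i.i.d. outcomes. Against an adversary, thresholds on the line already force linear regret (Littlestone, 1988). The same obstacle appears in the online tuning of algorithms (Gupta and Roughgarden, 2017), where it is usually avoided by restricting the adversary (Balcan et al., 2018).

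For an unrestricted adversary, Rakhlin et al. (2015), building on Abernethy et al. (2009) and Ben-David et al. (2009), bounded the value by the sequential Rademacher complexity of the loss class. Their estimates were sharpened by Block et al. (2021), and Chase and Freitag (2019) connected the binary case with stability in model theory. Outside supervised learning, however, a game can be learnable although this complexity does not vanish, as Rakhlin et al. note for convex optimization. Raman et al. (2023) characterized learnability for general bounded losses by the finiteness of a scale-sensitive dimension. Finiteness alone gives no rate. To our knowledge, no rate better than $o(T)$ was known to hold for all learnable semialgebraic games.

We prove that such a rate exists. Every learnable semialgebraic game reaches average regret $\varepsilon$ within $\exp(\mathrm{poly}(1/\varepsilon))$ rounds, and some games need $\exp(\Omega(1/\varepsilon))$ rounds. We also show that polynomial rates are dense between $\sqrt T$ and $T$, and that learnability is undecidable.

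Real algebraic geometry has long been used to study the values of stochastic games (Bewley and Kohlberg, 1976; Hansen et al., 2011). There the state space is finite, and a single formula describes the discounted value. In our game the state is the cumulative loss function, whose description grows with $T$. The main task is to replace it by a state of bounded description. The resulting learner is not computationally efficient.

## 2. Minimax Value and Semialgebraic Games

Throughout, logarithms are to base 2. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with **integer** coefficients, and a map is semialgebraic if its graph is. Real algebraic constants can be defined in this way and are therefore allowed.

**Definition 1.** A game is *semialgebraic* if the nonempty sets $\mathcal F\subseteq\mathbb R^d$ and $\mathcal Z$ and the loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$ are semialgebraic.

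With $q_t$ ranging over Borel probability measures on $\mathcal F$, the minimax value is
$$\mathcal V_T=\inf_{q_1}\sup_{z_1}\cdots\inf_{q_T}\sup_{z_T}\left[\sum_{t=1}^T\ell(q_t,z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f,z_t)\right].$$

We will keep track of how much randomization the learner uses. Let $\mathcal Q_k=\mathcal F^k$, where a tuple stands for the uniform mixture of its entries. Let $\mathcal V_T^k$ be the value when each $q_t$ must lie in $\mathcal Q_k$. The case $k=1$ is that of deterministic learners.

Both values are nonnegative, since the adversary can repeat one outcome. Both are subadditive in $T$, since the learner can restart. Hence the limits
$$v=\lim_{T\to\infty}\mathcal V_T/T,\qquad v_k=\lim_{T\to\infty}\mathcal V_T^k/T$$
exist, and $\mathcal V_T\ge vT$ for all $T$. The game is online learnable exactly when $v=0$.

**Lemma 2.** For every semialgebraic game, $v\le v_k\le v+O(k^{-1/2})$.

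All proofs are given in Appendix B.

## 3. Structural Properties

Our bounds come from tracking the size of formulas. Fix a semialgebraic game and integers $k,T\ge1$.

**Definition 3.** A number is *moderate* if its absolute value is at most $(\log 4T)^{(2k)^C}$. A set is *simple* if it is a Boolean combination of moderately many polynomial inequalities in at most $Ck$ variables, with moderate degrees and with integer coefficients of moderately many bits. A map, predicate or family is simple if the set describing it is.

The exponent $C$ never depends on $k$ or $T$. In each statement, the exponent in the conclusion depends only on the game and on the exponents in the hypothesis. We will nest these statements to a depth depending only on $d$. The letter $H$ denotes a moderate integer that may change from line to line.

For a set $S$ of pairs $(a,x)$, write $S_a$ for its fiber over $a$.

**Lemma 4.** The following properties hold.

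1. A set defined from moderately many simple sets by a formula with $O(k)$ variables and boundedly many quantifier blocks is simple.
2. If $S$ is simple, some simple map selects a point from each nonempty fiber $S_a$.
3. If $S$ is simple and its fibers are finite subsets of $\mathbb R$, there are moderately many simple functions whose values at $a$ include all of $S_a$.

In particular, the loss is a simple function on $\mathcal Q_k\times\mathcal Z$.

Learnability will supply bounds that are finite but otherwise uncontrolled. The next two lemmas convert them into moderate bounds. The first is an effective Łojasiewicz inequality of the kind proved by Solernó (1991).

**Lemma 5.** Let $\varphi$ and $\psi\ge2$ be simple functions on a simple set. If $\varphi\le\psi^D$ for some constant $D$, then $\varphi\le\psi^H$ for a moderate $H$ that does not depend on $D$.

**Lemma 6.** Let $(S_a)$ be a simple family in which each $S_a$ is a set of intervals $[t,t']$ with $0<2t\le t'$. Suppose that, for some $D$, no $S_a$ contains $D$ pairwise disjoint intervals. Then there are moderately many simple functions such that every interval in $S_a$ contains one of their values at $a$. The bounds do not depend on $D$.

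## 4. Main Results

Our central inequality bounds the value at a finite horizon by the asymptotic quantities $v_k$.

**Theorem 7.** For every semialgebraic game with $\mathcal F\subseteq\mathbb R^d$ there is a constant $C$ such that, for all $k,T\ge1$,
$$\mathcal V_T\le d\,v_k\,T+\sqrt T\,(\log 4T)^{(2k)^C}.$$

Letting $k$ grow slowly with $T$ gives the gap theorem.

**Theorem 8.** For every semialgebraic game there is $c>0$ such that
$$v\le\frac{\mathcal V_T}{T}\le d\,v+O\big((\log T)^{-c}\big).$$
Consequently, either $\mathcal V_T=\Theta(T)$ or $\mathcal V_T=O\big(T/(\log T)^c\big)$.

Keeping $k$ fixed gives a much wider gap.

**Corollary 9.** Suppose that a semialgebraic game admits sublinear regret by a deterministic learner, or by a learner that plays in $\mathcal Q_k$ for a fixed $k$. Then $\mathcal V_T=O(\sqrt T(\log T)^C)$ for some $C$.

For example, suppose that for all $f,f'$ some $f''$ satisfies $\ell(f'',\cdot)\le\frac12\ell(f,\cdot)+\frac12\ell(f',\cdot)$. This holds for geodesically convex losses and for losses that become convex after a change of variables. Then $v_1=v_{2^j}$ for all $j$, so $v_1=v$. Such a game is either unlearnable or has regret at most $\sqrt T$ times a power of $\log T$.

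We now describe the two parts of the proof of Theorem 7.

### 4.1 One Parameter

Consider a simple family of curves $\sigma:\mathbb R^n\times\mathbb R\to\mathcal Q_k$. The learner is given $a\in\mathbb R^n$ and competes with $\sigma(a,\theta)$ for an unknown $\theta\in\mathbb R$.

Let $\gamma$ be the multiple of $1/T$ with $v_k<\gamma\le v_k+1/T$. Call a nonempty interval $J$ *bad for* $q\in\mathcal Q_k$ if some outcome $z$ satisfies
$$\ell(\sigma(a,\theta),z)\le\ell(q,z)-\gamma\qquad\text{for all }\theta\in J.$$
Nonempty subintervals of bad intervals are bad. A *descent of depth* $D$ is a sequence $\mathcal I_0,\dots,\mathcal I_D$ of nonempty families of nonempty intervals with the following property: for every $i<D$, $I\in\mathcal I_i$ and $q\in\mathcal Q_k$, some $J\in\mathcal I_{i+1}$ is contained in $I$ and bad for $q$. Descents are one-dimensional relatives of the trees of Raman et al. (2023).

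**Lemma 10.** There is a finite $D$, independent of $\sigma$ and $a$, for which no descent of depth $D$ exists.

We have no bound on $D$, and the learner implicit in Lemma 10 may have an enormous description. The next proposition removes both difficulties. A *record* is a list of boundedly many outcomes and boundedly many integers of absolute value at most $2^H$.

**Proposition 11.** There are a simple map $\pi$ into $\mathcal Q_k$ and a moderate $H$ with the following property. For all $a,\theta,z_1,\dots,z_T$, one can delete at most $H$ rounds so that each remaining block of consecutive rounds has a record $b$ satisfying
$$\ell(\pi(a,b),z_t)\le\ell(\sigma(a,\theta),z_t)+v_k+2/T$$
throughout the block. The outcomes in $b$ precede the block.

The proof locates $\theta$ first on a doubly logarithmic scale, then on a logarithmic scale, and finally on a linear scale. On each scale, the game looks the same everywhere away from moderately many exceptional points. A failure of the learner to make progress can therefore be repeated to form a descent. Lemma 10 says that the range of such failures is bounded, and Lemmas 5 and 6 make the bound moderate.

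### 4.2 Many Parameters

The move $\pi(a,b)$ is again a mixture of elements of $\mathcal F$, so it is itself a legitimate comparator. Since it is also a simple function of $a$, we can eliminate the coordinates of $f$ one at a time.

An *expert* is a rule mapping past outcomes to a move in $\mathcal Q_k$. As in Ben-David et al. (2009), our experts guess the times of the mistakes.

**Proposition 12.** There are a moderate $H$ and at most $2^H$ experts such that, for all $f\in\mathcal F$ and $z_1,\dots,z_T$, the moves $q_t$ of some expert satisfy
$$\ell(q_t,z_t)\le\ell(f,z_t)+d\,(v_k+2/T)$$
in all but $H$ rounds.

These experts form a one-sided sequential cover: they may do much better than $f$. Such a cover can be small even when the sequential covering numbers of the loss class are exponential in $T$.

## 5. Further Examples

The games in this section contain thresholds, or ramps of every large slope. The sequential Rademacher complexity of their loss classes therefore does not vanish. Whether and how fast they can be learned depends on how well a mixed strategy can hedge against the thresholds.

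### 5.1 Intermediate Rates

A *hedging family* consists, for each real $L\ge16$, of a set $\Xi_L\subseteq[0,L]^m$, a set of tests $\zeta$, and penalties $h_L(\xi,\zeta)\in[0,1]$ that are $O(1)$-Lipschitz in $\xi\in\Xi_L$. It has *value* $\varepsilon(L)\le1$ if

- some distribution on $\Xi_L$ has expected penalty $O(\varepsilon(L))$ under every test, and
- some finitely supported distribution on tests gives every $\xi$ expected penalty $\Omega(\varepsilon(L))$.

Define a game $G_L$ as follows. A move is a point $\xi\in\Xi_L$ or a threshold $\theta\in[0,1]$. An outcome is a triple $(\zeta,x,y)$ with $x\in[0,1]$ and $y\in\{-1,0,1\}$. The loss of $\xi$ is $h_L(\xi,\zeta)$, and the loss of $\theta$ is $Ly(\theta-x)$ clipped to $[0,1]$.

Now take the union of the games $G_L$. Moves and outcomes carry a tag $L$, and the loss is $1$ when the tags differ. This game is semialgebraic if the hedging family is.

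**Lemma 13.** For $T\ge2$, the value of the union satisfies, up to constant factors,
$$\sup_L\min\{\varepsilon(L)T,\log L\}\lesssim\mathcal V_T\lesssim\sqrt{T\log T}+\sup_L\min\left\{\varepsilon(L)T,\sqrt{\varepsilon(L)T\log L}+\log L\right\}.$$

The value of a hedging family need not be a semialgebraic function of $L$. This is the source of the following rates.

**Theorem 14.** There is a semialgebraic game with $\mathcal V_T=\Theta(T/\log T)$. For every rational $\beta\in(1/2,1)$ there is a semialgebraic game with $\mathcal V_T=\Theta(T^\beta)$.

Thus Theorem 8 is sharp up to the exponent $c$, and the restriction on randomization in Corollary 9 is necessary.

### 5.2 Turing Machines

A Turing machine is *immortal* if it runs forever from some state and some infinite tape. Hooper (1966) proved that immortality is undecidable.

**Theorem 15.** From a Turing machine one can compute a semialgebraic game with $\mathcal F\subseteq\mathbb R^3$ such that $\mathcal V_T=O(\sqrt{T\log T})$ if the machine is immortal and $\mathcal V_T=\Theta(T)$ otherwise. Hence online learnability of semialgebraic games is undecidable.

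Earlier undecidability results for learning concern set-theoretic problems (Ben-David et al., 2019) or classes generated by arbitrary programs (Caro, 2023). Here every instance has three real parameters and is learnable from i.i.d. data. The use of Hooper's theorem with piecewise affine maps follows Blondel et al. (2001).

## 6. Discussion

For semialgebraic games, any proof of learnability now yields a rate, whether or not sequential uniform convergence holds. The algebraic hypothesis matters. If exponentiation is allowed, replacing the tests $[\zeta,\zeta^2]$ by $[\zeta,2^\zeta]$ in the proof of Theorem 14 gives the rate $T/\log^*T$, which lies inside the gap.

Three questions remain open. We do not know whether $c$ in Theorem 8 can be an absolute constant, and our example shows only that it cannot exceed $1$. Lemma 5 uses integrality, so transcendental coefficients are not covered. Finally, Section 4.2 uses the fact that the learner's moves are mixtures of comparators, so the improper game needs a different argument.

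## Appendix A. Quantifier Elimination and Exponential Weights

We use the following standard results.

**Theorem 16** (Basu et al., 2006, Theorem 14.16 and Chapter 7). There is an absolute constant $c$ with the following property. Consider a formula with at most $n$ free variables and $\omega$ quantifier blocks of at most $n$ variables each. Suppose it involves $s$ integer polynomials of degree at most $\Delta\ge2$, with coefficients of at most $\tau$ bits. Put $E=(cn)^{\omega+1}$. Then it is equivalent over $\mathbb R$ to a quantifier-free formula with at most $(s\Delta)^E$ polynomials, of degree at most $\Delta^E$ and with coefficients of at most $\tau\Delta^E$ bits. Moreover, $s$ polynomials of degree at most $\Delta$ realize at most $(cs\Delta)^n$ sign vectors on $\mathbb R^n$.

**Proposition 17** (Cesa-Bianchi and Lugosi, 2006, Sections 2.2 and 2.4). For losses in $[0,1]$, exponential weights over $n$ experts has regret at most $\sqrt{(T/2)\ln n}$. If the best expert is known to have total loss at most $B$, it can be tuned to have regret at most $\sqrt{2B\ln n}+\ln n$.

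## Appendix B. Proofs

**Proof of Lemma 2.** The inequality $v\le v_k$ is immediate. The functions $f\mapsto\ell(f,z)$ form a bounded class of finite pseudo-dimension. A sample of size $k$ from any $q$ therefore has expected uniform deviation $O(k^{-1/2})$ on this class (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus some $\hat q\in\mathcal Q_k$ has $\ell(\hat q,z)\le\ell(q,z)+O(k^{-1/2})$ for all $z$. Replace each move of a learner by such an approximation. ∎

**Proof of Lemma 4.** Part 1 follows from Theorem 16, since a moderate number raised to a power polynomial in $k$ is moderate.

For part 2, write $S$ as a union of moderately many sign conditions. Given $a$, take the first one with a nonempty fiber, and let $P$ be the product of the polynomials that it requires to be nonzero. Consider the pairs $(x,w)$ with $x$ in that fiber and $wP(a,x)=1$. They form a closed set, since the last equation lets us replace strict inequalities by weak ones. Among its points of least norm take the lexicographically first, and return $x$. This map is simple by part 1.

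For part 3, let $x\in S_a$. Some defining polynomial with $P(a,\cdot)\not\equiv0$ vanishes at $x$, since otherwise $S_a$ would contain a neighborhood of $x$. By Thom's lemma (Basu et al., 2006, Chapter 2), the signs of the derivatives of $P(a,\cdot)$ distinguish $x$ from its other roots. Only moderately many such sign vectors occur as $(a,x)$ varies. Each defines a partial simple function of $a$, which we extend by a constant. ∎

**Proof of Lemma 5.** For $t\ge2$ let $U(t)=\sup(\{1\}\cup\{\varphi(x):\psi(x)\le t\})$. This function is finite, nondecreasing and simple. Let the moderate number $N$ bound the number, degrees and bit sizes of the nonzero polynomials defining its graph. The graph has empty interior, so each of its points is a zero of one of them.

Each polynomial $P(t,\cdot)$ vanishes identically for at most $N$ values of $t$. Given $t\ge2$, choose an integer $t'\in[t,t+N^2+1]$ avoiding all these values. Then $U(t')$ is a root of a nonzero integer polynomial, and Cauchy's bound gives
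$$U(t)\le U(t')\le1+(N+1)2^N(t')^N\le t^H.$$
Now put $t=\psi(x)$. ∎

The next proofs determine the sign of a polynomial from its largest term. Bukh and Matoušek (2014) use a similar device for Ramsey-type statements.

**Forms.** Let $S\subseteq\mathbb R^n\times(0,\infty)^j$ be simple, with $j\le3$, and write its points as $(a,2^{y_1},\dots,2^{y_j})$. Fix $a$ and expand each defining polynomial in the last $j$ variables. The logarithm of the absolute ratio of two of its nonzero terms is an affine function
$$\Lambda(y)=\langle m,y\rangle+g,$$
which we call a *form of* $S$. Here $m\ne0$ is an integer vector, and $2^g$ is the absolute ratio of two polynomials in $a$. Let the moderate integer $N\ge2$ bound the number of forms, the number of terms, all degrees, and $\|m\|_1$.

**(F)** If $|\Lambda(y)|\ge N$ for every form, then each polynomial that has a nonzero term has the sign of its largest term. The signs of the forms identify that term, so they determine membership in $S$.

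**Clear intervals.** Consider forms $m_1x+m_2x'+g$ in two variables, and put $M=4N$. Call a closed interval $I\subseteq[M,\infty)$ *clear* if it avoids all the intervals $(|g|/M,M|g|)$. Write $\lambda([x',x])=\log(x/x')$.

**(C1)** If $I$ is clear, then on the pairs $x,x'\in I$ with $x\ge Mx'$ each form has constant sign and absolute value at least $N$.

Indeed, if $I$ lies to the left of $|g|/M$, the form has the sign of $g$ and absolute value at least $(M-N)x$. Otherwise $|g|\le x'/M$. The form then has the sign of $m_1$, or of $m_2$ if $m_1=0$, and absolute value at least $x'/2$.

**(C2)** Every compact interval $I\subseteq[1,\infty)$ contains a clear interval $J$ with $\lambda(J)\ge\lambda(I)/(N+1)-2\log M$, provided this bound is positive.

Indeed, the excluded parts have total $\lambda$-length at most $(2N+1)\log M$ and leave at most $N+1$ intervals.

**Proof of Lemma 6.** Take logarithms of all endpoints. For a left endpoint $y$, let $\Phi(y)\ge y+1$ be the infimum of the corresponding right endpoints. It suffices to pierce the intervals $[y,\Phi(y)]$. No $D$ of them are pairwise disjoint.

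The graph of $2^y\mapsto2^{\Phi(y)}$ is simple and has empty interior. By (F), for each $y$ some form of this graph satisfies $|m_1y+m_2\Phi(y)+g|\le N$. Fix a form and a connected component $P$ of the set of such $y$. Lemma 4(3) lists the finite endpoints of all these components. For $y<y'$ in $P$,
$$|m_1(y'-y)+m_2(\Phi(y')-\Phi(y))|\le2N.\tag{1}$$

Suppose that $m_1m_2\ge0$. Then $y'-y\le2N$ or $\Phi(y')-\Phi(y)\le2N$, and in either case $y'\le\Phi(y)+2N$. Thus $e=\sup P$ satisfies $y\le e\le\Phi(y)+2N$ for all $y\in P$. The points $e,e-1,\dots,e-2N$ pierce all intervals starting in $P$.

Suppose that $m_1m_2<0$. Then (1) gives
$$(y'-y)/N-2N\le\Phi(y')-\Phi(y)\le N(y'-y)+2N.$$
Fix $y\in P$, and put $\delta=\Phi(y)-y$ and $h_i=(7N)^i\delta$. For $i\ge2$, whenever the arguments lie in $P$,
$$\Phi(y+h_i)<y+h_{i+1},\qquad\Phi(y-h_i)<y-h_{i-1}.$$
The intervals starting at the points $y+h_i$ are therefore pairwise disjoint, and so are those starting at the points $y-h_i$. Hence the length of $P$ satisfies $|P|\le2(7N)^{D+1}\delta$.

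Apply Lemma 5 to $2^{|P|}$ and $2^\delta$, as functions of $(a,2^y)$. It gives $|P|\le H\delta$ for every $y\in P$. Thus $H+1$ equally spaced points from $\inf P$ to $\sup P$ pierce all intervals starting in $P$.

In both cases the exponentials of the piercing points come from a moderate list of simple functions. ∎

**Proof of Lemma 10.** Since $\gamma>v_k$, there is $D$ with $\mathcal V_D^k<\gamma D$. Given a descent of depth $D$, the adversary starts from some $I_0\in\mathcal I_0$. It answers $q_t$ by choosing $I_t\in\mathcal I_t$, contained in $I_{t-1}$ and bad for $q_t$, and playing the outcome that witnesses this.

For $\theta\in I_D$, the mixture $\sigma(a,\theta)$ beats the learner by $\gamma$ in every round. Some entry of the mixture has no larger total loss. The regret is thus at least $\gamma D$, a contradiction. ∎

**Proof of Proposition 11.** Fix $a$, $\theta$ and the outcomes. We describe a search for $\theta$ guided by the integers in the record, which may depend on $a$ and $\theta$.

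Call a number *known* if it is the value at $(a,b)$ of a simple function fixed in advance, where $b$ is a record. Any member of a moderate list of known numbers is known, since an integer can select it. When we need a move with a simple property, we choose it by Lemma 4(2). We check at the end that these definitions are nested to bounded depth.

*Probes.* To *probe with* $q$, play $q$ until the first round in which
$$\ell(q,z_t)>\ell(\sigma(a,\theta),z_t)+\gamma+1/T.$$
If no such round occurs, we are done. Otherwise delete that round, and let $s$ be $\ell(\sigma(a,\theta),z_t)$ rounded up to a multiple of $1/T$. The probe returns the connected component $J\ni\theta$ of
$$\{\theta':\ell(\sigma(a,\theta'),z_t)\le s\}.$$
This interval is bad for $q$. By Lemma 4(3), each of its finite endpoints is known from $z_t$ and two integers. This description does not refer to $q$.

*Three coordinates.* Given a coordinate on part of the line, let $W(c,r,r')$ be the statement
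$$\text{some }q\in\mathcal Q_k\text{ has no bad subinterval of }[c,c+r]\text{ of length greater than }r'.$$
It remains true when $r$ decreases or $r'$ increases.

Let $W_0$ be this predicate in the original coordinate, for $r>0$ and $r'\ge0$. It is simple. Expand its defining polynomials in $r,r'$. For our fixed $a$, the coefficients are polynomials in $c$. Let $o$ be the point nearest to $\theta$ among $0$ and the real parts of the complex roots of the nonzero coefficients. It is known by Lemma 4(3). If $\theta=o$, we play $\sigma(a,\theta)$ and are done.

Otherwise, on the side of $o$ containing $\theta$, use the coordinate $y=\log|\cdot-o|$. Let $y^*$ be the coordinate of $\theta$. For logarithmic quantities, "known" and "simple" refer to their exponentials. Linear combinations of boundedly many known logarithmic quantities are then known, if the coefficients are ratios of moderate integers.

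Let $W_1$ be the predicate $W$ in the coordinate $y$, with forms $m_1c+m_2r+m_3r'+g$. Let $o'$ be the point nearest to $y^*$ among $0$ and the numbers $-g/m_1$ with $m_1\ne0$. On the side of $o'$ containing $y^*$, use the coordinate $u=|y-o'|$. Let $u^*$ be the coordinate of $\theta$. From now on, $o$, $2^{o'}$ and the two choices of side are treated as additional parameters.

*Step 1: finding a known $u_0\ge0$ with $u_0\le u^*\le H(u_0+1)$.*

We work in the coordinate $u$. Some $q$ has no bad half-line $[t,\infty)$, since otherwise half-lines would form descents of every depth. Probing with it gives a known finite bound $\bar u\ge u^*$.

Consider the predicate "$[x',x]$ is bad for $q$", with $q$ as a parameter. Let $N_1,M_1$ be its constants $N,M$, and call its clear intervals *$q$-clear*. Let $R(x,x')$ say that some $q$ has no bad interval $[t,M_1t]$ inside $[x',x]$. This predicate is simple. Let $M_2$ be its constant $M$, and call its clear intervals *$R$-clear*.

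If $u^*$ lies in no $R$-clear interval, then $u^*<M_2$, or $|g|/M_2<u^*<M_2|g|$ for a form of $R$. Take $u_0=0$ or $u_0=|g|/M_2$ accordingly.

Otherwise let $[p,p']$ be the maximal $R$-clear subinterval of $[0,\bar u]$ containing $u^*$. Its endpoints are known. If $R(p',p)$ holds, probe with a witness, and let $u_0$ be the left endpoint of $J\cap[p,p']$. Then $u^*\le M_1u_0$, since otherwise $[u^*/M_1,u^*]$ would be bad.

If $R(p',p)$ fails, we claim that $p'\le Hp$, so that $u_0=p$ works. We may assume $p'\ge M_2p$. By (F) and (C1), $R$ then fails on every subinterval of $[p,p']$ whose endpoints have ratio at least $M_2$. Put
$$\lambda_D=\log\max\{M_1,M_2\},\qquad\lambda_i=(N_1+1)(\lambda_{i+1}+2\log M_1).$$
Let $\mathcal I_i$ consist of the closed intervals $I\subseteq[p,p']$ with $\lambda(I)\ge\lambda_i$. Given $I\in\mathcal I_i$ and $q$, property (C2) gives a $q$-clear $I'\subseteq I$ in $\mathcal I_{i+1}$. Since $R$ fails on $I'$, it contains an interval $[t,M_1t]$ that is bad for $q$. By (F) and (C1), $I'$ itself is bad for $q$.

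Lemma 10 now forces $\mathcal I_0$ to be empty, so $p'\le2^{\lambda_0}p$. This holds for all parameters and all $R$-clear intervals $[p,p']$ with $p'\ge M_2p$ on which $R$ fails. These form a simple set. Lemma 5, applied to $2^{p'}$ and $2^p$, proves the claim.

*Step 2: finding a known $\hat y$ with $|\hat y-y^*|\le H$.*

We work in the coordinate $y$, with the constants $N,M$ of $W_1$. If $u_0<2N$, take $\hat y=o'$. Otherwise put $x_0=u_0/(2N)\ge1$. By the choice of $o'$,
$$|m_1y^*+g|\ge2Nx_0\qquad\text{for every form with }m_1\ne0.\tag{2}$$
These forms therefore have constant sign and absolute value at least $N$ when $|c-y^*|,r,r'\in[0,x_0]$. Define clear intervals using the remaining forms, which do not involve $c$. By (F) and (C1), for each clear $I\subseteq[1,x_0]$,
$$W_1(c,r,r')\text{ has one truth value for all }|c-y^*|\le x_0\text{ and }r,r'\in I\text{ with }r\ge Mr'.\tag{3}$$

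Call $I=[r',r]\subseteq[1,x_0]$ *passable* if it is clear, $r\ge Mr'$, and $W_1(y^*,r,r')$ holds. Every clear $[r',r]\subseteq[1,x_0]$ with $r\ge M^Dr'$ is passable. Otherwise, by (3), the closed subintervals of $[y^*,y^*+x_0]$ of lengths $rM^{-i}$, $0\le i\le D$, would form a descent.

By (C2), an interval $[p,p']\subseteq[1,x_0]$ with no passable subinterval thus has $p'/p$ bounded in terms of $D$ and $N$. The parameters, together with the values $y^*,x_0,p,p'$ satisfying (2) and this condition, form a simple set. Lemma 5 gives a moderate $H$ such that every interval $[p/H,p]\subseteq[1,x_0]$ contains a passable subinterval.

We maintain a known estimate $\hat y$ and a known bound $p\le x_0$ on $|\hat y-y^*|$. Initially $p=x_0$ and $\hat y=o'+ix_0$, where the integer $i$ is moderate by Step 1. While $p>H$, do the following.

- Take a passable subinterval of $[p/H,p]$ and extend it to a maximal clear subinterval $[r',r]$ of $[1,p]$.
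- Choose a moderate integer $i$ such that $c=\hat y+ir/4$ satisfies $y^*-c\in[r/4,r/2]$. This is possible because $r\ge p/H$.
- Probe with a witness for $W_1(c,r,r')$, which exists by (3).

Since $r'\le r/8<y^*-c$, the left endpoint of the returned interval lies within $r'$ of $y^*$. Make it the new $\hat y$, and set $p=r'$.

All values of $p,r,r'$ belong to the moderate list consisting of $x_0$, $M$ and the numbers $M^{\pm1}|g|$. As $p$ strictly decreases, the loop ends after moderately many probes.

*Step 3: finding $\theta$.*

We return to the original coordinate, with the constant $N$ of $W_0$. Put $r_0=2^{\hat y-H}/(30N)$. Then
$$30Nr_0\le|\theta-o|\le30N4^Hr_0.$$
An integer $i$ of moderately many bits gives a known $c_0=o+ir_0$ within $r_0$ of $\theta$. Let $U=[c_0-2r_0,c_0+2r_0]$.

Every root used to define $o$ is at distance at least $|\theta-o|$ from $\theta$, while $U$ lies within $|\theta-o|/(10N)$ of $\theta$. Factoring the coefficients of the polynomials of $W_0$ shows that
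$$\text{each nonzero coefficient has constant sign on }U\text{ and varies there by a factor of at most }2.\tag{4}$$
Put $K=2N(N+2)+1$. We claim that (4) implies, for all $c,c'\in U$, $r>0$ and $r'\ge0$,
$$W_0(c,2^Kr,2^{-K}r')\implies W_0(c',r,r').\tag{5}$$

Suppose first that $r'>0$. Treat $c$ as a parameter and consider the forms at $c_0$ on the square $[\log r,\log r+K]\times[\log r'-K,\log r']$. Each form has absolute value less than $N+2$ on at most a fraction $2(N+2)/K$ of the square. Hence at some point of the square all forms have absolute value at least $N+2$. By (4), moving $c$ within $U$ changes each form by at most $2$ and preserves the sign of every term. By (F), the truth value of $W_0$ at that point does not depend on $c\in U$. Monotonicity gives (5). For $r'=0$, use the same argument with the terms that do not involve $r'$.

Let $S$ be the set of intervals $[r',r]$ with $0<2r'\le r\le r_0$ for which $W_0(c,r,r')$ fails at some $c\in U$. Suppose that $S$ has $(2K+1)D$ pairwise disjoint members. Taking every $(2K+1)$-th one from the top gives intervals $[r_i',r_i]$, $1\le i\le D$, with
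$$2^Kr_1\le r_0,\qquad2^Kr_{i+1}\le2^{-K}r_i'.$$
By (5), $W_0(c,2^Kr_i,2^{-K}r_i')$ fails for every $c\in U$. The closed subintervals of $U$ of lengths $2^Kr_1,\dots,2^Kr_D,0$ then form a descent, which is impossible.

Lemma 6 therefore applies on the simple set of triples $(a,c_0,r_0)$ satisfying (4). It gives moderately many known numbers piercing $S$.

There is also an $r_*\in(0,r_0]$ such that $W_0(c,r_*,0)$ holds for all $c\in U$. Otherwise, by (5), the closed subintervals of $U$ with length in $(0,r_0]$ would form descents of every depth. By Lemma 4(2), we may take $r_*$ to be known.

List $r_0$, $r_*$ and the piercing numbers between them as $r_0=t_0\ge\dots\ge t_n=r_*$, and put $t_{n+1}=0$. Call an index $j\le n$ *wide* if $t_j\ge16t_{j+1}$. The index $n$ is wide. For every wide $j$,
$$W_0(c,t_j/2,2t_{j+1})\quad\text{holds for all }c\in U.\tag{6}$$
For $j<n$ this is because $[2t_{j+1},t_j/2]$ is not pierced. For $j=n$ it follows from the choice of $r_*$.

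We maintain a known $\hat\theta$ and an index $i$ with $|\hat\theta-\theta|\le2t_i$. Initially $\hat\theta=c_0$ and $i=0$. While $i\le n$, do the following.

- Let $j\ge i$ be the first wide index, so that $t_i\le16^nt_j$.
- Choose an integer $m$ of moderately many bits such that $c=\hat\theta+mt_j/8$ satisfies $\theta-c\in[t_j/4,3t_j/8]$. Then $c\in U$.
- Probe with a witness for (6).

Since $2t_{j+1}<\theta-c$, the left endpoint of the returned interval lies within $2t_{j+1}$ of $\theta$. Make it the new $\hat\theta$, and set $i=j+1$. When the loop ends, $\hat\theta=\theta$, and we play $\sigma(a,\theta)$ from then on.

*The size of a record.* We have used moderately many probes. The numbers $o,o',\bar u,u_0,x_0,r_0,c_0$ are each defined once. In a pass through either loop, the move depends only on $a$, these numbers, the current estimate and boundedly many integers. The current estimate is either the initial one or an endpoint returned by a probe, and the description of such an endpoint does not refer to earlier passes.

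Every move is therefore obtained from $a$ and a record by a bounded composition of simple maps. One more integer identifies the stage of the search and combines these maps into a single simple map $\pi$, which we extend by a fixed move where it is undefined. Finally, $\gamma+1/T\le v_k+2/T$. ∎

**Proof of Proposition 12.** We prove the following by induction on $j\le d$. For each simple $\sigma:\mathbb R^n\times\mathbb R^j\to\mathcal Q_k$ there is a moderate $H$ such that each $a$ has a list of at most $2^H$ experts with this property: for all $\theta\in\mathbb R^j$ and all outcomes, some expert has loss at most $\ell(\sigma(a,\theta),z_t)+j(v_k+2/T)$ in all but $H$ rounds.

For $j=0$, one expert plays $\sigma(a)$. For $j\ge1$, write $\theta=(\theta',\theta_j)$ and apply Proposition 11 with parameter $(a,\theta')$. This gives a map $\pi(a,\theta',b)$ and a bound $H_1$. Apply the induction hypothesis to $\pi$, with parameter $(a,b)$ and unknown $\theta'$, to obtain a bound $H_2$.

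A new expert is specified by

- a set of at most $H_1$ deleted rounds,
- for each remaining block, the integers in its record and the times of the outcomes in its record, and
- for each block, an index into the list for the parameter $(a,b)$.

At the start of a block, the expert reads $b$ from the past and starts the indexed expert afresh. The specification has moderately many bits. With the correct specification, the two loss guarantees add, except in at most $H_1+(H_1+1)H_2$ rounds. This completes the induction.

Now take $j=d$, and let $\sigma(f)=(f,\dots,f)$ for $f\in\mathcal F$, with a fixed move elsewhere. ∎

**Proof of Theorem 7.** Propositions 12 and 17 give $\mathcal V_T\le dv_kT+2d+H+\sqrt{TH}$ with $H$ moderate. ∎

**Proof of Theorem 8 and Corollary 9.** For large $T$, take $k=\lfloor\frac12(\log T)^{1/(2C)}\rfloor$ in Theorem 7. Then $(2k)^C\le\sqrt{\log T}$, so the second term is $T^{1/2+o(1)}$. By Lemma 2, the first term is at most $dvT+O(T(\log T)^{-1/(4C)})$. This proves the theorem. The corollary is Theorem 7 with $k$ fixed and $v_k=0$. ∎

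**Proof of Lemma 13.** Write $\varepsilon=\varepsilon(L)$. In $G_L$, the hedging distribution has total loss $O(\varepsilon T)$, and hence regret $O(\varepsilon T)$. Alternatively, a set of $(LT)^{O(1)}$ moves approximates the losses of all moves within $1/T$. Its best member has total loss $O(\varepsilon T+1)$. Proposition 17 then gives regret $O(\sqrt{\varepsilon T\log(LT)}+\log(LT))$. Both bounds hold at every horizon up to $T$.

In the union, use $T$ experts. Expert $s$ waits to see the tag $L$ of round $s$, and then runs the better strategy for $G_L$ on the later rounds with that tag. A comparator with tag $L$ loses $1$ in all other rounds. So if $s$ is the first round with tag $L$, the regret of expert $s$ against this comparator exceeds the bound for $G_L$ by at most $1$. Comparators whose tag never appears can be ignored. Exponential weights gives the upper bound.

For the lower bound, fix the tag $L$ and draw each test independently from the distribution in the definition of the value. Maintain an interval, initially $[0,1]$. A *query* on the interval $[a,a+3w]$ does one of two things with equal probability:

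- it plays $(x,y)=(a+w,1)$ and keeps the left third, or
- it plays $(x,y)=(a+2w,-1)$ and keeps the right third.

Until $n=\lfloor\log_3(L/2)\rfloor$ queries have been made, make a query with probability $\varepsilon$ in each round. In all other rounds play $y=0$.

In a query we have $w\ge2/L$, so every threshold loses $1$ with probability at least $1/2$. Thus every move has expected loss $\Omega(\varepsilon)$ while queries remain. By Markov's inequality, queries remain at each round $t\le1+n/(2\varepsilon)$ with probability at least $1/2$. The learner's expected loss is therefore $\Omega(\min\{\varepsilon T,n\})$. A threshold in the final interval has loss zero. ∎

**Proof of Theorem 14.** We identify a test with a set $S$ and use the penalty $\max\{0,1-\operatorname{dist}_\infty(\xi,S)\}$.

First let $\Xi_L=[2,L]$, with tests $[\zeta,\zeta^2]$ for $\zeta\ge2$. There are $\Theta(\log\log L)$ points $2^{2^i}$ in $\Xi_L$. Each test penalizes at most two of them, and the tests starting at these points cover $\Xi_L$. The value is therefore $\varepsilon(L)=1/\log\log L$.

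Taking $\log L=T$ in Lemma 13 gives $\mathcal V_T=\Omega(T/\log T)$. In the upper bound, the first term of the minimum is $O(T/\log T)$ if $\log L\ge\sqrt T$, and the second is $O(T^{3/4})$ otherwise.

Next let $\Xi_L=[2,L]^p$, and put $\xi_0=2$. For $1\le i\le p$ and $\zeta\ge1$, use the test
$$\{\xi\in\Xi_L:\zeta\le\xi_i\le\zeta\xi_{i-1}\}.$$
Write $w_i=\log\xi_i$ and $b=(\log L)^{1/p}$. Draw the $w_i$ independently and uniformly from $[1,b^i]$. A positive penalty under the test $(i,\zeta)$ confines $w_i$ to an interval of length $b^{i-1}+3$, which has probability $O(1/b)$.

Conversely, given $\xi$, let $i\ge1$ be the first index with $w_i\le b^i$. Then $w_{i-1}\ge b^{i-1}$. Hence the $O(b)$ tests $(i,2^{jb^{i-1}})$, with integers $0\le j\le b$, cover $\Xi_L$. The value is thus $(\log L)^{-1/p}$.

Taking a product of several copies and multiplying their penalties gives the value $(\log L)^{-\kappa}$ for any rational $\kappa\in(0,1)$. Choose $\kappa$ with $\beta=1/(1+\kappa)$. The choice $\log L=T^\beta$ gives the lower bound $\Omega(T^\beta)$. For larger $L$ we have $\varepsilon T\le T^\beta$, and for smaller $L$ we have $\sqrt{\varepsilon T\log L}+\log L\le2T^\beta$. ∎

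**Proof of Theorem 15.** Let the machine have states $1,\dots,n$ and symbols $0,\dots,b-1$, and put $B=2b$. Encode a half-tape $(a_1,a_2,\dots)$ by $\sum_i2a_iB^{-i}$. A configuration becomes a point $(s,w,w')$ of $\Omega=\{1,\dots,n\}\times[0,1]^2$, with the scanned symbol first in $w'$.

Say that $w\in[0,1]$ *begins with* the symbol $a$ if $Bw\in[2a,2a+1]$. Removing that symbol is the map $w\mapsto Bw-2a$, and prefixing it is the inverse map. Let $X$ be the set of points for which both $w$ and $w'$ begin with symbols and the machine has a transition. It is a finite union of disjoint closed boxes. One step of the machine defines a map $\Phi:X\to\Omega$ that is affine on each box.

An infinite run gives an infinite orbit in $X$. Conversely, given an infinite orbit, read symbols from its initial point for as long as they are defined, and fill the rest of the tape arbitrarily. The machine runs forever on this tape.

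The moves of the game are the points $\xi\in X$ and the thresholds $\theta\in[0,1]$, the latter encoded as $(0,\theta,0)$. An outcome is a triple $(g,x,y)$, where $x\in[0,1]$, $y=\pm1$, and $g$ is one of the test functions
$$g(s,w,w')=\pm\tfrac14\mathbf 1\{s=s_0\}(w-c)_+(w'-c')_+,\qquad s_0\in\{1,\dots,n\},\quad c,c'\in[-1,1].$$
These functions are bounded by $1$. Their span contains all products of continuous piecewise linear functions on each square, so it is dense in $C(\Omega)$. The losses are
$$\ell(\xi,z)=\tfrac12+\tfrac14\big(g(\xi)-g(\Phi\xi)\big),\qquad\ell(\theta,z)=\tfrac12+\tfrac12\mathbf 1\{y(\theta-x)>0\}.$$

Suppose the machine is immortal. By telescoping, the uniform mixture of the first $m$ points of an infinite orbit has loss at most $\frac12+\frac1{2m}$ on every outcome. The infimum of the total loss over $X$ is therefore at most $T/2$, while every threshold has total loss at least $T/2$. So it suffices to compete with $X$. The losses are uniformly Lipschitz on each box, and exponential weights on a grid gives regret $O(\sqrt{T\log T})$.

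Suppose the machine is not immortal. We claim that some linear combination $g$ of tests has $g-g\circ\Phi>0$ on $X$. Otherwise the Hahn–Banach theorem separates the subspace of such differences from the open positive cone of $C(X)$. This gives a probability measure $\mu$ on $X$ with $\int g\,d\mu=\int g\circ\Phi\,d\mu$ for all tests. By density, $\mu$ is $\Phi$-invariant, so almost every point has an infinite orbit in $X$. This is a contradiction.

The tests are closed under negation, so after scaling $g$ is a convex combination of tests. By compactness, $g-g\circ\Phi\ge\delta$ on $X$ for some $\delta\in(0,1]$. In every round, draw a test from this combination and make a query as in the proof of Lemma 13. Every move has conditional expected loss at least $\frac12+\frac\delta4$, while a threshold in the final interval loses exactly $\frac12$ per round. Hence $\mathcal V_T\ge\delta T/4$. ∎
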